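# Global minimization without selecting the transformation for convexifiable problems with few constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex problems with $n$ variables, $m$ inequality constraints and normalized Lipschitz data on a convex body. We assume that some increasing transformations with $|\psi''|\le p\psi'$ give a Lagrangian that has a saddle point and is convex for all multipliers within a margin $\rho$ of the optimal one. Neither the transformations nor the multiplier are known. A method that uses only exponential transformations, and exchanges points between multipliers, is shown to find a global $\varepsilon$-solution. If the multipliers lie within a factor $e^{O(p)}$ of one, it needs $O(p/\rho)^m$ evaluations times a polynomial in $n$, $\log(1/\varepsilon)$ and the other parameters. For smooth data, arcwise convexity suffices, at a cost polynomial in $1/\varepsilon$ and independent of $n$. For large $p$ and $\rho\le c/m$, the factor $p^m$ is necessary in both cases, and $(p/\rho)^m$ is necessary in the second. In contrast, finding a convexifying transformation can take exponentially many evaluations in $n$, even when $m=1$.

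**Keywords** Nonconvex optimization · Saddle point · Convexification · Exponential Lagrangian · Oracle complexity

## 1 Introduction

This paper concerns the nonconvex program

$$
(P):\quad\begin{cases}\min f_0(x)\\ \text{s.t. } f_i(x)\le b_i,\quad i=1,\dots,m,\\ x\in X\subset\mathbb R^n.\end{cases}
$$

Applying strictly increasing functions $\psi_0,\dots,\psi_m$ to the objective and to both sides of the constraints leaves the solutions unchanged. The Lagrangian becomes

$$
L_\psi(x,\mu)=\psi_0(f_0(x))+\sum_{i=1}^m\mu_i\,[\psi_i(f_i(x))-\psi_i(b_i)],\qquad \mu\ge0. \tag{1.1}
$$

It may be convex in $x$ and have a saddle point when the ordinary Lagrangian has neither property.

Li [1] obtained saddle points in this way by taking $p$th powers, and Xu [2] showed that it suffices to transform the constraints. Li and Sun [3] proved local convexity of the resulting Lagrangians. Li, Wang, Liang and Pardalos [4] extended these results to a general class of transformations, defined through the ratios $\psi_i''/\psi_i'$. They named the selection of a transformation for a given problem as the main open question. They also asked how large the parameter must be and what its effect is.

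The purpose of selecting a transformation is to solve (P). We therefore ask whether the mere *existence* of a convexifying transformation makes (P) globally solvable, and at what cost.

The answer is known when every function becomes convex separately. If all $\psi_i\circ f_i$ are convex, then (P) is quasiconvex, and cutting plane methods [5] need no knowledge of $\psi$. If all $f_i$ become convex after one unknown change of variables, the methods of Fatkhullin, He, Lan and Wolf [6] find a global solution. The transformations of [1–4], however, convexify only a sum. The problem can then have strict local minimizers that are not global. Moreover, the weights $\psi_i'(f_i(x))$ with which the gradients must be combined are unknown and vary from point to point. We know of no earlier complexity bound for this situation.

Our purpose is to give such bounds. The main parameters are a bound $p$ on $|\psi_i''|/\psi_i'$, the radius $\rho$ of a box of multipliers on which convexity holds, and a bound $\Lambda$ on the scale of the multipliers. Under the assumptions of Sect. 2 we prove the following.

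1. One deterministic method solves every such problem with $(770(p+\ln\Lambda)/\rho)^m$ evaluations times a polynomial factor. For convex Lagrangians this factor is linear in $n$ and quadratic in $\log(1/\varepsilon)$. For smooth data and arcwise convex Lagrangians it is independent of $n$ and nearly linear in $1/\varepsilon$ (Theorem 4.1).
2. For large $p$ and $\rho\le c/m$, every randomized method needs about $(cp/\sqrt\rho)^m$ evaluations in the first case and $(cp/\rho)^m$ in the second. This holds even if the Karush–Kuhn–Tucker (KKT) multipliers are given (Theorem 5.1).
3. Already for $m=1$, finding a convexifying transformation can take $2^{\Omega(n)}$ evaluations. A fixed list of transformations that serves all problems in the class has $2^{\Omega(p)}$ members (Theorem 5.2).

The method rests on Pratt's comparison of utility functions [7]: if $\psi''\le p\psi'$, then $\psi(y)$ is a concave function of $e^{py}$. Hence the unknown Lagrangian is a lower envelope of known exponential Lagrangians, scaled and shifted by unknown constants. We take local steps on a grid of these functions and let them share their points. Sharing points between weight vectors is a familiar heuristic in multiobjective optimization [8], and archives of intermediate points have been analyzed for combinatorial problems in [9]. The volume argument in Sect. 4 and the hiding of a perturbation in Sect. 5 are standard techniques [5].

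Section 2 defines the problem classes. Section 3 proves the exchange result, and Sect. 4 gives the method and its complexity. Section 5 constructs the examples behind the lower bounds. Section 6 concludes.

## 2 Two classes of convexifiable problems

Fix $p,\Lambda,M,D\ge1$ and $0<\rho\le1$. Throughout, $X$ is a known compact convex set with nonempty interior and Euclidean diameter at most $D$. The functions $f_i$ are continuously differentiable near $X$ and are normalized so that

$$
f_i(X)\subset[0,1],\qquad b_i\in[0,1],\qquad \|\nabla f_i\|\le M\ \text{ on } X.
$$

An *evaluation* returns the values and gradients of $f_0,\dots,f_m$ at one point of $X$. Let $f^*$ be the optimal value. An *$\varepsilon$-solution* is a point $x\in X$ with $f_0(x)\le f^*+\varepsilon$ and $f_i(x)\le b_i+\varepsilon$ for $i=1,\dots,m$.

Consider the following properties of $\psi=(\psi_0,\dots,\psi_m)$.

(1) $\psi_i\in C^2[0,1]$, $\psi_i'>0$ and $|\psi_i''|\le p\psi_i'$ for $i=0,\dots,m$.

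(2) $L_\psi$ has a saddle point $(x^*,\mu^*)$ on $X\times\mathbb R^m_+$, with $\mu^*\in\{0,1\}^m$.

(3) $\Lambda^{-1}\le\psi_i'(b_i)/\psi_0'(f^*)\le\Lambda$ for $i=1,\dots,m$.

(4) $L_\psi(\cdot,\mu)$ is convex on $X$ for every $\mu$ in the box $B=\{\mu\ge0:\|\mu-\mu^*\|_\infty\le\rho\}$.

(4′) The gradients $\nabla f_i$ are $M$-Lipschitz on $X$. Every $x\in X$ is joined to $x^*$ by an arc $(x_t)_{0\le t\le1}$ in $X$ such that $\|x_t-x\|\le Dt$ and

$$
L_\psi(x_t,\mu)\le(1-t)L_\psi(x,\mu)+tL_\psi(x^*,\mu)\qquad\text{for all }\mu\in B.
$$

**Definition 2.1** *Problem (P) belongs to the class $\mathcal C$ if some $\psi$ has properties (1)–(4). It belongs to the class $\mathcal A$ if some $\psi$ has properties (1)–(3) and (4′).*

A method is given $X$, $b$ and the five parameters, but not $\psi$, $\mu^*$ or $f^*$. Both classes grow when $p,\Lambda,M,D$ increase or $\rho$ decreases, so estimates of the parameters suffice.

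*Remark 2.1* The condition $\mu^*\in\{0,1\}^m$ is a normalization, since a positive multiplier can be absorbed into $\psi_i$. When $\mu_i^*=1$, the ratio in (3) is the KKT multiplier of the original constraint. If the data are $C^2$ and $\nabla_x^2L_\psi(\cdot,\mu^*)$ is positive definite on $X$, then (4) holds for some $\rho>0$ by compactness. Thus a problem convexified at a KKT point by [4, Theorem 4.1] belongs to $\mathcal C$, after normalization, on a small ball about that point. Our results apply on any convex body on which some admissible transformation works.

*Remark 2.2* Property (4′) is a form of arcwise convexity [10]. For smooth data it holds if the functions $L_\psi(\cdot,\mu)$, $\mu\in B$, become convex under a common bijection of $X$ onto a bounded convex set, with Lipschitz inverse. The arcs are the preimages of segments. So $\mathcal A$ allows both the variables and the values to be transformed in unknown ways.

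*Remark 2.3* Local minimizers need not be global in either class. For $\min\{x-x^2: x^2\le1\}$ on $X=[-2,2]$, the solution $x=-1$ has multiplier $3/2$, and the Lagrangian is convex for all multipliers at least $1$. Yet $x=1$ is a strict local minimizer.

## 3 Exchange result

We first define the functions used by the method. For $J\subset\{1,\dots,m\}$, put $\kappa_0\equiv1$ and, for $i\ge1$,

$$
\kappa_i(y)=\begin{cases}1+\rho/2,& i\in J,\ y\ge b_i,\\ 1-\rho/2,& i\in J,\ y<b_i,\\ \rho/2,& i\notin J,\ y\ge b_i,\\ 0,& i\notin J,\ y<b_i.\end{cases}
$$

For $\nu_1,\dots,\nu_m>0$ and $\nu_0=1$, let

$$
E_{J,\nu}(x)=\sum_{i=0}^m\nu_i\,e_i(f_i(x)),\qquad e_i(y)=\int_0^y\kappa_i(s)e^{ps}\,ds. \tag{3.1}
$$

Each $e_i$ is convex and nondecreasing on $\mathbb R$. Up to an additive constant, $E_{J,\nu}$ is the maximum, over a box of multipliers, of the Lagrangian for the transformation $e^{py}/p$. It need not be convex.

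Put $\eta=\rho/48$ and define the grid

$$
\mathcal N=\{(J,\nu):\ \ln\nu_i\in\eta\mathbb Z,\ \ |\ln\nu_i|\le\ln\Lambda+3p+1,\ \ i=1,\dots,m\}.
$$

Then

$$
|\mathcal N|\le\big(770\,(p+\ln\Lambda)/\rho\big)^m. \tag{3.2}
$$

The remaining objects are used only in the analysis. Let $\psi$ satisfy (1)–(3). From now on, unless the grid is being enumerated, $J=\{i:\mu_i^*=1\}$. Set $b_0=f^*$. After adding constants and multiplying all $\psi_i$ by one positive number, we may assume

$$
\psi_i(b_i)=0\quad(i=0,\dots,m),\qquad \psi_0'(b_0)=1.
$$

Write $g_i=\psi_i\circ f_i$. By (2), $x^*$ solves (P), $g_i(x^*)=0$ for $i\in J\cup\{0\}$, and

$$
G:=L_\psi(\cdot,\mu^*)=g_0+\sum_{i\in J}g_i\ge0\quad\text{on }X.
$$

Let $v_i=|g_i|$ for $i\in J\cup\{0\}$, and $v_i=\max\{g_i,0\}$ otherwise. We measure error by

$$
\Delta=G+\rho\sum_{i=1}^m v_i.
$$

Since $v_0\le G+\sum_{i\ge1}v_i$, we have

$$
v_i\le\Delta/\rho\quad(i=0,\dots,m),\qquad \sum_{i=0}^m v_i\le2\Delta/\rho. \tag{3.3}
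$$

Finally, define

$$
h_i(x)=\int_{b_i}^{f_i(x)}\kappa_i(s)\psi_i'(s)\,ds=\kappa_i(f_i(x))g_i(x),\qquad H_\tau=\sum_{i=0}^m\tau_ih_i.
$$

**Lemma 3.1** *Suppose that $|\ln\tau_i|\le\rho/8$ for $i=0,\dots,m$. Then $H_\tau/\tau_0$ is the maximum of $L_\psi(\cdot,\mu)$ over a box contained in $B$. Moreover,*

$$
H_\tau(x^*)=0,\qquad \Delta/10\le H_\tau\le\tau_0\Delta. \tag{3.4}
$$

*Under (4), $H_\tau$ is convex, and $\sum_i\tau_i\kappa_i(f_i(z))\psi_i'(f_i(z))\nabla f_i(z)$ is a subgradient at $z$. Under (4′), $H_\tau(x_t)\le(1-t)H_\tau(x)$.*

*Proof* Let $\mu_i^-<\mu_i^+$ be the two values of $(\tau_i/\tau_0)\kappa_i$. Then

$$
H_\tau/\tau_0=g_0+\sum_{i=1}^m\max\{\mu_i^-g_i,\ \mu_i^+g_i\}.
$$

We have $e^{-\rho/4}\le\tau_i/\tau_0\le e^{\rho/4}$ and $\rho\le1$. For $i\in J$ this gives

$$
1-\rho\le\mu_i^-\le1-\rho/8,\qquad 1+\rho/8\le\mu_i^+\le1+\rho.
$$

For $i\notin J$ it gives $\mu_i^-=0$ and $\rho/8\le\mu_i^+\le\rho$. Hence $\prod_i[\mu_i^-,\mu_i^+]\subset B$ and $\Delta/8\le H_\tau/\tau_0\le\Delta$. Now (3.4) follows from $\Delta(x^*)=0$ and $e^{-1/8}/8>1/10$. The last two assertions follow from the representation as a maximum. □

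The next theorem replaces the unknown functions $\psi_i$ by the finite grid $\mathcal N$.

**Theorem 3.1** *Suppose that (1)–(3) hold. There is a function $\Phi$ on $X$ with*

$$
\Delta/10\le\Phi\le\Delta \tag{3.5}
$$

*and the following property. For every $x\in X$ there are $\alpha>0$ and $\nu$, with $(J,\nu)\in\mathcal N$, such that $E=E_{J,\nu}$ satisfies:*

(a) *$\Phi(z)-\Phi(x)\le\alpha[E(z)-E(x)]$ for all $z\in X$.*

(b) *If $x$ is the first minimizer of $\Phi$ in a finite list of points of $X$, then it is also the first minimizer of $E$ in that list.*

(c) *If $s\in[0,1]$ and $|s-f_i(x)|\le\eta/(2p)$, then $e^{-2\eta}\le\alpha\nu_ie^{ps}/\psi_i'(s)\le e^{2\eta}$.*

*Proof* Let $r_i(s)=\psi_i'(s)e^{-ps}$. By (1),

$$
-2p\le(\ln r_i)'\le0. \tag{3.6}
$$

Let $\bar r_i(s)$ be the largest number of the form $e^{k\eta}$, $k\in\mathbb Z$, that does not exceed $r_i(s)$. Then $\bar r_i$ is nonincreasing and $e^{-\eta}r_i\le\bar r_i\le r_i$. Define

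$$
\Phi(x)=\sum_{i=0}^m\int_{b_i}^{f_i(x)}\kappa_i(s)\bar r_i(s)e^{ps}\,ds.
$$

For each $x$ we have $\Phi(x)=H_\tau(x)$ for some $\tau\in[e^{-\eta},1]^{m+1}$. So (3.4) gives (3.5).

Given $x$, put

$$
\alpha=\bar r_0(f_0(x)),\qquad \nu_i=\bar r_i(f_i(x))/\alpha.
$$

On $[0,1]$ we have $|\ln\psi_0'|\le p$ and $|\ln\psi_i'|\le\ln\Lambda+p$. Hence $|\ln\nu_i|\le\ln\Lambda+3p+\eta$, and $(J,\nu)\in\mathcal N$.

Since $\bar r_i$ is nonincreasing and $\kappa_i\ge0$,

$$
\int_y^{y'}\kappa_i(s)\bar r_i(s)e^{ps}\,ds\le\bar r_i(y)\,[e_i(y')-e_i(y)],
$$

whether $y'\ge y$ or $y'<y$. Taking $y=f_i(x)$, $y'=f_i(z)$ and summing proves (a).

In (b), every earlier point $z$ has $\Phi(z)>\Phi(x)$, so $E(z)>E(x)$ by (a). Every later point has $\Phi(z)\ge\Phi(x)$, so $E(z)\ge E(x)$.

The ratio in (c) equals $\bar r_i(f_i(x))/r_i(s)$. Rounding contributes at most $\eta$ to the absolute value of its logarithm, and (3.6) contributes at most another $\eta$. □

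Integrating (c) gives a useful identity. If $z\in X$ and $\|z-x\|\le\eta/(2pM)$, there are numbers $\theta_i\in[e^{-2\eta},e^{2\eta}]$, depending on $z$, such that

$$
\alpha[E(z)-E(x)]=\sum_{i=0}^m\theta_i\,[h_i(z)-h_i(x)]. \tag{3.7}
$$

## 4 Global minimization for convexifiable problems

Given $0<\varepsilon\le1$, put

$$
Q=(m+1)\Lambda MD^2,\qquad \beta=\frac{\rho\varepsilon}{3000\,p\Lambda Q},\qquad \ell=\ln(1/\beta).
$$

We use one of two local steps. Each starts from an evaluated point $x$ and a function $E=E_{J,\nu}$, and returns an evaluated point $x^+$.

**Step C.** Let $t=\eta/(2pMD)$ and $Y_1=x+t(X-x)$. For $z\in Y_1$, define

$$
d(z)=\sum_{i=0}^m e^{4\eta\sigma_i}\nu_i\kappa_i(f_i(z))e^{pf_i(z)}\nabla f_i(z),\qquad \sigma_i=\operatorname{sign}(f_i(z)-f_i(x)).
$$

For $k=1,\dots,K=\lceil3n\ell\rceil$, evaluate the functions at the centroid $z_k$ of $Y_k$. Stop if $d(z_k)=0$. Otherwise set

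$$
Y_{k+1}=\{y\in Y_k:\ d(z_k)^T(y-z_k)\le0\}.
$$

Return a point $x^+$ among the $z_k$ with the least value of $E$.

**Step A.** Let $t=\beta$ and

$$
\hat f_i(z)=f_i(x)+\nabla f_i(x)^T(z-x)+\tfrac M2\|z-x\|^2.
$$

Minimize the known convex function $\hat E(z)=\sum_i\nu_ie_i(\hat f_i(z))$ over $X$. Evaluate the functions at a minimizer $x^+$ and return it.

**Exchange method.** Start with a list containing one evaluated point of $X$. Perform $T=\lceil20(p+\ell)/t\rceil$ rounds of the following form.

1. For each $(J,\nu)\in\mathcal N$, choose the first minimizer of $E_{J,\nu}$ in the current list.
2. Apply the local step to each such point and its function $E_{J,\nu}$.
3. Append all returned points to the list.

At the end, return a point with least $f_0$ among the listed points that satisfy $f_i\le b_i+\varepsilon$ for $i=1,\dots,m$.

**Theorem 4.1** *There is an absolute constant $C$ such that the following hold.*

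(a) *For every problem in $\mathcal C$, the exchange method with Step C returns an $\varepsilon$-solution. The number of evaluations is at most*

$$
C\left(\frac{770(p+\ln\Lambda)}{\rho}\right)^{m}\frac{n\,pMD}{\rho}\;\ell\,(p+\ell).
$$

(b) *For every problem in $\mathcal A$, the exchange method with Step A returns an $\varepsilon$-solution. The number of evaluations is at most*

$$
C\left(\frac{770(p+\ln\Lambda)}{\rho}\right)^{m}\frac{m\,p\Lambda^2MD^2}{\rho\,\varepsilon}\,(p+\ell).
$$

*Proof* The method makes at most $1+|\mathcal N|TK$ evaluations with Step C and $1+|\mathcal N|T$ with Step A. Together with (3.2), this gives the stated counts.

To prove correctness, fix $x\in X$ and take $\alpha$ and $E$ from Theorem 3.1. We claim that the local step for this pair satisfies

$$
\alpha[E(x^+)-E(x)]\le-\frac t{20}\Delta(x)+5Qt\beta. \tag{4.1}
$$

*Case 1: Step C.* The set

$$
Z=\{x+t(y^*-x):\ y^*\in x^*+\beta(X-x^*)\}
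$$

lies in $Y_1$ and has volume $\beta^n\operatorname{vol}Y_1$. By Grünbaum's theorem [11], a halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^K<\beta^n$, either some $d(z_k)$ vanishes or some point of $Z$ is cut off. In both cases there are $z=z_k$ and $y=x+t(y^*-x)\in Z$ with

$$
d(z)^T(y-z)\ge0. \tag{4.2}
$$

For this $z$, put

$$
\tau_i=e^{4\eta\sigma_i}\,\frac{\alpha\nu_ie^{pf_i(z)}}{\psi_i'(f_i(z))}.
$$

We have $\|z-x\|\le tD=\eta/(2pM)$. So Theorem 3.1(c) gives $|\ln\tau_i|\le6\eta=\rho/8$. By Lemma 3.1, $\alpha d(z)$ is a subgradient of the convex function $H_\tau$ at $z$. From (4.2),

$$
H_\tau(z)\le H_\tau(y)\le(1-t)H_\tau(x)+tH_\tau(y^*). \tag{4.3}
$$

The factors $e^{4\eta\sigma_i}$ let us pass from $H_\tau$ to $E$. Take $\theta_i$ from (3.7). If $\sigma_i=1$, then $\tau_i\ge e^{2\eta}\ge\theta_i$ and $h_i(z)\ge h_i(x)$. If $\sigma_i=-1$, then $\tau_i\le e^{-2\eta}\le\theta_i$ and $h_i(z)\le h_i(x)$. If $\sigma_i=0$, then $h_i(z)=h_i(x)$. Therefore

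$$
\alpha[E(z)-E(x)]\le H_\tau(z)-H_\tau(x). \tag{4.4}
$$

For $i=0,\dots,m$ we have $f_i(y^*)\le b_i+\beta MD$, and $\beta MD\le1/p$. By (1) and (3), $h_i(y^*)\le\frac32e\Lambda\beta MD$. Hence $H_\tau(y^*)\le5Q\beta$. Combining this with $E(x^+)\le E(z)$, (4.3), (4.4) and $H_\tau(x)\ge\Delta(x)/10$ proves (4.1).

*Case 2: Step A.* Here $t=\beta\le\rho/(3000pMD^2)$, so (3.7) applies to the point $x_t$ of the arc. By Lemma 3.1,

$$
\alpha[E(x_t)-E(x)]=H_\theta(x_t)-H_\theta(x)\le-t\Delta(x)/10. \tag{4.5}
$$

On $X$ we have $f_i(z)\le\hat f_i(z)\le f_i(z)+M\|z-x\|^2$. Thus $E(x^+)\le\hat E(x^+)\le\hat E(x_t)$, and

$$
\alpha[\hat E(x_t)-E(x_t)]=\sum_{i=0}^m\int_{f_i(x_t)}^{\hat f_i(x_t)}\kappa_i(s)\,\bar r_i(f_i(x))\,e^{ps}\,ds. \tag{4.6}
$$

Each interval of integration has length at most $MD^2t^2$ and lies below $f_i(x)+1/(10p)$. So the integrand is at most $\frac32e^{1/10}\psi_i'(f_i(x))$. Integrating $|\psi_i''|\le p\psi_i'$ from $b_i$ gives

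$$
\psi_i'(f_i(x))\le\Lambda+p|g_i(x)|.
$$

Here $|g_i(x)|=v_i(x)$, unless $i\notin J\cup\{0\}$ and $f_i(x)<b_i$. In that exceptional case the integrand vanishes unless $b_i\le f_i(x)+1/(10p)$, and then $\psi_i'(f_i(x))\le e^{1/10}\Lambda$. In all cases the integrand is at most $2(\Lambda+pv_i(x))$. By (3.3), the sum (4.6) is at most

$$
2Qt^2+\frac{4pMD^2t^2}{\rho}\Delta(x)\le2Qt\beta+\frac t{20}\Delta(x).
$$

Adding (4.5) proves (4.1).

*Completion of the proof.* Let $u_k$ be the minimum of $\Phi$ over the list after $k$ rounds, and let $x$ be the first point that attains it. By Theorem 3.1(b), the next round applies the local step to $x$ and its associated function $E$. Theorem 3.1(a), (4.1) and $\Phi\le\Delta$ give

$$
u_{k+1}\le(1-t/20)u_k+5Qt\beta.
$$

Since $|g_i|\le\Lambda e^p$ on $X$, we have $u_0\le2Qe^p$. Consequently

$$
u_T\le e^{-tT/20}u_0+100Q\beta\le102Q\beta.
$$

By (3.3) and (3.5), some listed point $\bar x$ satisfies

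$$
g_i(\bar x)\le\frac{1020\,Q\beta}{\rho}<\frac{\varepsilon}{ep\Lambda},\qquad i=0,\dots,m.
$$

If $f_i(\bar x)>b_i+\varepsilon$, then (1) and (3) would give

$$
g_i(\bar x)\ge\int_{b_i}^{b_i+\varepsilon/p}\psi_i'(s)\,ds\ge\frac{\varepsilon}{ep\Lambda},
$$

a contradiction. So $\bar x$ is an $\varepsilon$-solution. By the final selection rule, the returned point is one too. □

**Corollary 4.1** *For fixed $m$, every problem in $\mathcal C$ can be solved to accuracy $\varepsilon$ with a number of evaluations polynomial in $n$, $p$, $1/\rho$, $M$, $D$, $\ln\Lambda$ and $\ln(1/\varepsilon)$, without knowledge of a convexifying transformation.*

*Proof* This follows from Theorem 4.1(a). □

*Remark 4.1* Centroids are used only to obtain (4.2). Suppose that $X$ has a separation oracle, contains a ball of radius $r$, and lies in a known ball of radius $R$. Then the ellipsoid method gives (4.2) in $O(n^2\ln(R/(r\beta)))$ iterations by the same volume argument. For fixed $m$, the number of real operations, including exponentials and square roots, is then polynomial in the quantities of Corollary 4.1 and in $\ln(R/r)$.

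## 5 Examples and lower bounds

Both examples agree with fixed reference functions outside a small random region. If we fix the random choices of a method, its run on an example is the same as its run on the reference functions until it first queries that region.

**Theorem 5.1** *There are absolute constants $c,C>0$ with the following property. Let $n=m$, $p\ge C$, $0<\rho\le c/m$, and*

$$
\Lambda=mp,\qquad M=Cp^3/\rho^2,\qquad D=3\sqrt m/\rho.
$$

*Suppose that a randomized method makes at most $N$ evaluations and finds a $\frac15$-solution of every problem in the given class with probability at least $\frac12$. Then*

$$
N+1\ge\frac12\Big(\frac{p}{900\sqrt\rho}\Big)^m\ \text{ for }\mathcal C,\qquad N+1\ge\frac12\Big(\frac{p}{1800\rho}\Big)^m\ \text{ for }\mathcal A.
$$

*This remains true if the method is given the KKT multipliers at the solution.*

*Example 5.1* For large $p$, choose $\omega\in C^2(\mathbb R)$ such that

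- $\omega(s)=s+s^2/2$ for $|s|\le\frac12$;
- $1/p\le\omega'\le2$ and $0\le\omega''\le3\omega'$ everywhere;
- $\omega'(s)\le e^s+1/p$ for $s\le0$, and $\omega'(s)=1/p$ for $s\le-\ln p$.

To construct it, continue $\ln\omega'$ to the left of $-\frac12$ with slope $2$ and flatten it at the value $-\ln p$. To the right of $\frac12$, flatten it below $\ln2$.

Let $X=[\frac12,\frac34]^m$, $b_i=\frac14$ and $a\in[\frac9{16},\frac{11}{16}]^m$. Put $\xi=\frac p3(x-a)$ and

$$
\psi_0(y)=\frac{mp}3y,\qquad \psi_i(y)=\omega\Big(\frac p3(y-a_i)\Big),\qquad \gamma_i=-\psi_i(b_i),\qquad \Gamma=\sum_{i=1}^m\gamma_i.
$$

For $i\ge1$ we have $0<\gamma_i\le2$, $\psi_i'\ge\frac13$ on $\mathbb R$, and $\psi_i'(b_i)=\frac13$. For a radius $R$ with $\rho\le R\le\frac1{12}$, let $\chi(\xi)=\max\{0,1-\|\xi\|^2/R^2\}^3$ and

$$
f_0(x)=1-\frac1m\sum_{i=1}^mx_i+\frac{3(1-2\rho)\Gamma}{mp}\chi(\xi),\qquad f_i(x)=\psi_i^{-1}\big(\omega(\xi_i)-\gamma_i\chi(\xi)\big).
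$$

*Proof of Theorem 5.1* In Example 5.1,

$$
\tfrac14\le f_0\le\tfrac12+6/p,\qquad \tfrac14-3R\le f_i\le\tfrac34\quad(i\ge1),
$$

so all values lie in $[0,1]$. The function $\chi$ is $C^2$, satisfies $\|\nabla^2\chi\|\le6/R^2$, and is concave on $\|\xi\|\le R/\sqrt5$. The first two derivatives of $\psi_i^{-1}$ are bounded by $3$ and $9p$. Hence the first two derivatives of all $f_i$ are $O(p^3/R^2)$, and so are at most $M$. Properties (1) and (3) hold by construction.

Substitution in (1.1) gives, up to a term independent of $x$,

$$
L_\psi(x,\mu)=\sum_{i=1}^m\big(\mu_i\omega(\xi_i)-\xi_i\big)-\vartheta_\mu\chi(\xi),\qquad \vartheta_\mu=\sum_{i=1}^m(\mu_i-1+2\rho)\gamma_i. \tag{5.1}
$$

Take $\mu^*=(1,\dots,1)$. For $\mu\in B$ we have $0\le\vartheta_\mu\le6m\rho$. At $\mu=\mu^*$, both terms of (5.1) are minimized at $\xi=0$. Also $f_i(a)=b_i$. Thus $(a,\mu^*)$ is a saddle point. At $a$, the gradient of $f_i$, $i\ge1$, is $p$ times the $i$th unit vector. So the KKT multipliers are unique and all equal $1/(mp)$, whatever $a$ is.

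The sum in (5.1) is convex. Its Hessian in $\xi$ is at least $\frac12I$ on $\|\xi\|\le\frac12$. We now choose $R$; in both cases $R\le\frac1{12}$ if $c$ is small.

*Case 1: the class $\mathcal C$.* Take $R=9\sqrt{m\rho}$. Then $\vartheta_\mu\|\nabla^2\chi\|\le36/81<\frac12$, so (4) holds.

*Case 2: the class $\mathcal A$.* Put $\delta=\rho\sqrt m$, $R=18\delta$ and $s_1=8\delta$, so that $s_1\le R/\sqrt5$. For $x=a$ use the constant arc. Otherwise write $\xi=s_0w$ with $s_0>0$ and $\|w\|=1$. For $\mu\in B$, let

$$
\varphi(s)=L_\psi(a+3sw/p,\mu)-L_\psi(a,\mu).
$$

Along this ray, the sum in (5.1) has initial slope at least $-\delta$. The term $-\vartheta_\mu\chi$ is nondecreasing, and it is convex on $[0,s_1]$. Hence $\varphi$ is convex on $[0,s_1]$, and

$$
\varphi(0)=0,\qquad \varphi(s_1)\ge-\delta s_1+s_1^2/4=\delta s_1,\qquad \varphi'(s)\ge\delta\ \text{ for } s\ge s_1. \tag{5.2}
$$

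If $s_0\le s_1$, the arc $s(t)=(1-t)s_0$ works by convexity. If $s_0>s_1$, then convexity on $[0,s_1]$ and (5.2) imply

$$
\varphi(s)\le\varphi(s_0)-\delta(s_0-s),\qquad 0\le s\le s_0.
$$

Since $|\xi_i|\le p/12$, formula (5.1) gives $\varphi(s_0)\le mp$. Therefore the arc

$$
s(t)=\max\{0,\ s_0-tmp/\delta\}
$$

ends at $0$ and satisfies $\varphi(s(t))\le(1-t)\varphi(s_0)$. These arcs do not depend on $\mu$, and their speed in $x$ is at most $3m/\delta=D$. So (4′) holds.

Now choose $a$ uniformly from its cube. Outside the ball $\|x-a\|\le3R/p$, the functions equal the reference functions $1-\frac1m\sum_jx_j$ and $x_1,\dots,x_m$. There $f_i\ge b_i+\frac14$, so every $\frac15$-solution lies in the ball.

The Euclidean unit ball in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Thus a fixed point lies in the random ball with probability at most $(100R/(p\sqrt m))^m$. For success, one of the at most $N$ queries of the reference run, or its output, must lie in the ball. Hence

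$$
(N+1)\Big(\frac{100R}{p\sqrt m}\Big)^m\ge\frac12.
$$

Inserting the two values of $R$ completes the proof. □

**Corollary 5.1** *Take the parameters of Theorem 5.1, with $\ln(mp)\le p$ and $\varepsilon=\frac15$. The optimal number of evaluations for $\mathcal A$, deterministic or randomized, lies between*

$$
\frac12\Big(\frac p{1800\rho}\Big)^m-1\qquad\text{and}\qquad\Big(\frac{1540\,p}{\rho}\Big)^m\Big(\frac{mp}\rho\Big)^{O(1)}.
$$

*Proof* Combine Theorems 4.1(b) and 5.1. □

We turn to the selection problem itself, with $m=1$. Say that a pair $\hat\psi=(\hat\psi_0,\hat\psi_1)$ of $C^2$ functions with positive derivatives *convexifies* (P) if $L_{\hat\psi}(\cdot,\mu)$ is convex on $X$ for at least one $\mu\ge0$. We require no saddle point, no margin and no bound on $\hat\psi_i''$.

**Theorem 5.2** *Let $m=1$, $n\ge4$ and $p\ge16$. There is a probability distribution on problems in $\mathcal C$, with $\Lambda=p$ and absolute constants $\rho,M,D$, that has the following property. Suppose that a randomized method makes at most $N$ evaluations and outputs at most $S$ pairs. Then the probability that one of these pairs convexifies the problem is at most*

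$$
S\,2^{-\lfloor p/16\rfloor}+N\,3^{-(n-1)/2}.
$$

*All these problems have the same solution and the same KKT multiplier.*

*Example 5.2* Let $b_1=\frac12$ and

$$
X=\{(y,z)\in\mathbb R\times\mathbb R^{n-1}:\ \tfrac14\le y\le\tfrac34,\ \|z\|\le1\}.
$$

Put $k=\lfloor p/16\rfloor$ and $y_j=\frac12+4j/p$ for $j=0,\dots,k$. Given $\sigma\in\{0,1\}^k$ and $\sigma_0=0$, choose a smooth $\phi:\mathbb R\to\mathbb R$ with

$$
1\le\phi'\le3,\qquad|\phi''|\le p\phi',\qquad\phi'(y_j)=3^{\sigma_j}.
$$

For $u\in\mathbb R^{n-1}$ with $\|u\|=\frac12$, take a smooth function $\chi_u$ supported in $\|z-u\|\le\frac14$, with $\chi_u(u)=0$ and $\nabla\chi_u(u)=0$. Require that $\nabla^2\chi_u(u)$ have unit eigenvectors $d_\pm\perp u$ with eigenvalues $\pm8$. All $\chi_u$ can be obtained from one function by rigid motions. So they and their first two derivatives are bounded by an absolute constant $C_0\ge8$. With $\delta=1/(4C_0)$, define

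$$
f_0=\frac12+3\Big(y-\frac12\Big)^2+\frac1p\Big[\frac12-y+\delta\big(\|z\|^2-\chi_u(z)\big)\Big],\qquad f_1=\phi^{-1}\big(\phi(y)+\delta\chi_u(z)\big).
$$

*Proof of Theorem 5.2* Both functions take values in $[0,1]$, and their gradients are bounded by an absolute constant. Take $\psi_0(s)=ps$ and $\psi_1=\phi$. Up to a term independent of $(y,z)$,

$$
L_\psi=\Big[3p\Big(y-\frac12\Big)^2-y+\mu\phi(y)\Big]+\delta\big[\|z\|^2+(\mu-1)\chi_u(z)\big].
$$

This is convex for $|\mu-1|\le\rho:=1/C_0$. For $\mu=1$ it is strictly convex and stationary at $(\frac12,0)$, where $f_1=b_1$. Hence the problem belongs to $\mathcal C$, with solution $(\frac12,0)$ and KKT multiplier $1/p$.

Suppose that $L_{\hat\psi}(\cdot,\mu)$ is convex. At $(y_j,u)$ we have $f_1=y_j$, and the value $c_j$ of $f_0$ does not depend on $\sigma$ or $u$. In the directions $(0,d_\pm)$, the first derivatives of $f_0$ and $f_1$ vanish. Their second derivatives are $\delta(2\mp8)/p$ and $\pm8\delta\,3^{-\sigma_j}$, respectively. Put $w_j=p\,\hat\psi_1'(y_j)/\hat\psi_0'(c_j)$. Convexity in these two directions gives

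$$
\frac34\le\mu w_j3^{-\sigma_j}\le\frac54,\qquad j=0,\dots,k.
$$

Thus $w_j/w_0\le\frac53$ if $\sigma_j=0$, and $w_j/w_0\ge\frac95$ if $\sigma_j=1$. A given pair $\hat\psi$ therefore works for at most one $\sigma$, whatever $u$ is.

Choose $\sigma$ and $u$ uniformly and independently. Where $\|z-u\|>\frac14$, the functions do not depend on $\sigma$ or $u$. If $\|z-u\|\le\frac14$, the angle between $z$ and $u$ is at most $30^\circ$. A sector of the unit ball with this half-angle lies in a ball of radius $1/\sqrt3$. So a fixed query meets the perturbed region with probability at most $3^{-(n-1)/2}$.

The pairs output by the reference run are independent of $\sigma$, and they serve at most $S$ of its $2^k$ values. Adding the two probabilities proves the theorem. □

*Remark 5.1* For $p=32$ and $S=1$, success with probability $\frac12$ requires $N\ge\frac14\,3^{(n-1)/2}$. Yet Theorem 4.1 solves every problem of the same class with $O(n\ln^2(2/\varepsilon))$ evaluations. Taking $N=0$ shows that a list containing a convexifying pair for every problem in the class has at least $2^{\lfloor p/16\rfloor}$ members. So Corollary 4.1 cannot be obtained by trying the members of such a list one after another.

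## 6 Conclusions

For a fixed number of constraints, the existence of a convexifying transformation with a margin in the multipliers is enough for global minimization in a number of evaluations polynomial in the parameters of Sect. 2. The transformation does not have to be selected: exponential transformations suffice once points are exchanged between multipliers, even when they do not convexify the problem. Selecting a transformation can be exponentially harder than solving the problem. The ratio $\psi''/\psi'$, which defines the class in [4], also governs the cost through the factor $p^m$.

Some questions remain. The lower bounds concern methods that access the functions through evaluations, and Theorem 5.1 assumes $\rho\le c/m$. For the class $\mathcal A$, the base $p/\rho$ is sharp up to an absolute constant in the range of Corollary 5.1, but we have not determined the accompanying polynomial factor. For the class $\mathcal C$, our bounds leave the base between $p/\sqrt\rho$ and $p/\rho$.
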